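# Readiness Through Rotor Reversal: Full-Envelope Allocation Generically Takes $m+2$ Rotors With Switching and $2m$ Without

Claude

*Autonomous unpublished manuscript*

**Abstract**—Readiness barriers certify the control authority of a multirotor by fixing the spin direction of every rotor. This leaves at most a fraction $2^{-m}$ of the volume of the attainable $m$-dimensional wrench set. We determine which vehicles can use the rest. For torque-limited reversible rotors with quadratic thrust and drag, we ask for exact tracking of all sufficiently slow commands, with readiness above a finite floor, on missions arbitrarily close to the whole attainable set. One integer attached to the allocation matrix decides among three outcomes: a memoryless allocator exists; a hysteretic allocator exists but no continuous one does, even with internal dynamics and preview; or no allocator exists. For $m\ge2$ and $n>m$ rotors in general position, these are the cases $n\ge2m$, $m+2\le n<2m$, and $n=m+1$. Our allocators attain the best floor up to an additive constant and the best command rate up to a factor, both depending only on the vehicle. Near the full envelope they use the fewest possible modes. On one third of the envelope of a symmetric design with $n\gg m^3$, the best floor lies asymptotically one rotor-dropout gap below maximal readiness with switching, and $m$ gaps below it without.

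## I. Introduction

Reversible propellers let a multirotor fly inverted and push in any direction [7], [8]. Producing all the wrenches that such a vehicle can attain requires the allocator [9] to take rotors through zero speed. A stopped rotor has no thrust slope, so a motor with bounded torque cannot reverse its thrust at a nonzero rate [6]. The other rotors must carry the command in the meantime.

Franchi [2] measures the remaining wrench-rate authority by a drag-aware log-determinant, whose maximizer at a given wrench can jump. Silano [1] instead keeps this *readiness* above a floor with a barrier filter, later extended to input delay [5]. The floor is placed above the level at which a rotor can stop, so reversal is excluded, a limitation noted in [1]. The cost is large. The wrenches of one sign orthant fit in a half-size copy of the attainable set, which is $1/64$ of its volume for a fully actuated vehicle.

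The closest work is by Franchi and Mizzoni [3], who settle the local question. When the rotors that keep spinning span the wrench space, a null-space deformation makes a reversal of the pseudoinverse allocation realizable. When they do not, and the reversing columns are independent, a Poincaré–Miranda argument excludes every repair that preserves the pseudoinverse signs. The globally smooth allocators of [3], [4] stay in one orthant and use unbounded speeds. These results leave open whether some other reversal pattern, fixed or history dependent, serves the whole envelope of a vehicle with saturating motors.

We answer this for every allocation matrix. Several tools are borrowed. Baker and Wampler [10] related tracking algorithms to inverse functions in order to obtain topological obstructions. Counting continuous inverse branches is the subject of manipulation complexity [12]. Hysteresis is a standard remedy for topological obstructions in control [13], and has been used to handle propeller reversals in practice [7]. Our constructions start from a classical zonotopal tiling [11] and a global version of the deformation in [3].

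**Contributions.** *(i) Classification:* necessary and sufficient conditions for exact continuous, and for exact causal, allocation of slow commands near the full envelope (Theorem 1). *(ii) Allocators:* a memoryless and a hysteretic law that respect the torque limits whenever the respective condition holds (Theorems 8 and 10). *(iii) Memory:* the exact number of modes needed near the full envelope (Theorem 12). *(iv) Price of continuity:* asymptotically matching bounds on the best floors of highly redundant symmetric designs, on one third of the envelope (Theorem 13). The regular hexarotor, the regular octorotor, and the coaxial octorotor fall into three different classes.

## II. Modeling and Notation

We use the model of [1], [2], with each speed $v_i$ measured in units of its saturation speed and each torque in units of its limit:
$$T_i\dot v_i=\tau_i-\phi(v_i),\qquad |\tau_i|\le1,\qquad \phi(s)=s|s|. \tag{1}$$
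Here $T_i>0$ is the motor time scale. A trajectory is *admissible* if it solves (1) in $\mathcal E=(-1,1)^n$. The thrusts are $u=\phi(v)$, componentwise, and the wrench is $Au\in\mathbb R^m$. Throughout, $\operatorname{rank}A=m<n$ and every column $a_i$ is nonzero.

In thrust coordinates, the authority co-metric and the readiness are
$$D(u)=\sum_i q(u_i)S_i,\qquad L(u)=\ln\det D(u),$$
where $q(s)=\tfrac{27}{4}|s|(1-|s|)^2$ and $S_i=\tfrac{16}{27}T_i^{-2}a_ia_i^\top$. The weight $q$ reaches its maximum $1$ at the sweet spots $s=\pm1/3$, so $L^{\max}=\ln\det\sum_iS_i$. The *dropout gap* of a set $I$ of rotors is $\Delta_I=L^{\max}-\ln\det\sum_{i\notin I}S_i$.

The *envelope* $Z=A[-1,1]^n$ is the unit ball of a norm $\|\cdot\|_Z$, whose dual norm is $\|A^\top y\|_1$. The *mission* is $\theta Z$, with $\theta\in[1/3,1)$ and thrust margin $\mu=1-\theta$. The floor attained by greedy maximization, if jumps were free, is
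$$L^{\rm op}(\theta)=\inf_{w\in\theta Z}\ \sup_{u\in(-1,1)^n,\ Au=w}L(u).$$

A *command* of rate $\rho>0$ is a Lipschitz curve $w:[0,\infty)\to\theta Z$ with $\|\dot w\|_Z\le\rho$. An *allocator* of rate $\rho$ assigns to each such command an admissible trajectory, including its initial state. It *holds the floor* $\bar\ell\in\mathbb R$ if always $L(u(t))\ge\bar\ell$. It is

- *exact* if always $Au(t)=w(t)$;
- *causal* if $v(t)$ depends only on the command on $[0,t]$;
- *continuous* if each $v(t)$ depends continuously on the command, in the norm $\sup\|w\|_Z+\operatorname{ess\,sup}\|\dot w\|_Z$;
- *memoryless* if $v(t)=s(w(t))$ for a Lipschitz map $s$.

Continuous allocators may use preview. They include locally Lipschitz feedback laws with continuously initialized internal states, such as Lipschitz barrier filters.

A set of rotors is *independent*, or a *basis*, if its columns are. A *cut* (a cocircuit, in matroid terms) is a minimal set of rotors whose removal lowers the rank of $A$. On $\mathcal E$, we have $L=-\infty$ exactly when all rotors of some cut are stopped. Define
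$$d=\text{the smallest size of an independent cut }(\infty\text{ if there is none}),$$
$$\nu=\text{the largest number of disjoint cuts whose union is independent}.$$
The rotors are in *general position* if every $m$ of them are independent. The letters $c$ and $K$ denote positive constants that depend only on $A$ and the $T_i$, and may change between occurrences.

## III. Theory and Allocation Architecture

An allocator that reverses rotors must avoid stopping a whole cut. Whether it can do so depends only on $d$.

**Theorem 1 (Reversal Trichotomy).** *There are $c,K>0$ and $\theta_0<1$, depending only on the vehicle, with the following properties.*

*(i) If $d=\infty$, then for every $\theta\in[1/3,1)$ an exact memoryless allocator of rate $c\mu$ holds the floor $L^{\rm op}(\theta)-K$.*

*(ii) If $3\le d<\infty$, an exact causal allocator does the same. For $\theta\ge\theta_0$, however, an exact continuous allocator of any rate can neither hold a floor nor be causal.*

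*(iii) If $d\le2$ and $\theta\ge\theta_0$, an exact allocator of any rate can neither hold a floor nor be causal.*

*In all cases, no exact allocator has a rate above $K\mu$ or holds a floor above $L^{\rm op}(\theta)$.*

*Proof.* Fix $\theta_0\in[1/3,1)$ with $m(1-\theta_0)R_I<1$ for all nonempty independent $I$, where $R_I$ is defined in (2). The impossibility claims follow from Proposition 4. Theorems 8 and 10 give allocators of rate $c\mu$ with $L\ge2m\ln\mu-K$. Lemma 5 compares this floor with $L^{\rm op}$ and bounds the rate. A floor above $L^{\rm op}$ is excluded by definition. ∎

**Corollary 2 (Rotor Counts).** *Let $m\ge2$. Case (i) requires $n\ge2m$, and case (ii) requires $n\ge m+2$. In general position, the three cases are exactly $n\ge2m$, $m+2\le n<2m$, and $n=m+1$.*

*Proof.* In case (i) a basis contains no cut, so its complement spans $\mathbb R^m$. In case (ii) the same holds for an independent pair. In general position the cuts are the sets of size $n-m+1$, and they are independent exactly when $n<2m$. ∎

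### A. Forced stops and envelope limits

For a nonempty independent set $I$, let $V_I$ be the span of its columns and put
$$R_I=\max\{\|\xi\|_\infty: A_I\xi\in Z\}\in[1,\infty). \tag{2}$$

**Lemma 3 (Forced Stop).** *Let an independent set $I$ be partitioned into $C_1,\dots,C_k$. Let $u^1,\dots,u^k:\theta Z\to[-1,1]^n$ be continuous, with $\|Au^j(w)-w\|_Z\le e$. If $k(\mu+e)\le1/R_I$, there is a wrench $w$ at which $u^j_{C_j}(w)=0$ for every $j$.*

*Proof.* Take $w\in V_I$ with $\|w\|_Z=\theta$, and choose $y$ with $\|A^\top y\|_1=1$ and $y^\top w=\theta$. Writing $w=A_I\xi$ with $\|\xi\|_\infty\le\theta R_I$ gives
$$\sum_{i\in I}|a_i^\top y|\ge1/R_I. \tag{3}$$
If $u\in[-1,1]^n$ and $\|Au-w\|_Z\le e$, the nonnegative numbers $|a_i^\top y|-u_ia_i^\top y$ sum to $1-y^\top Au\le\mu+e$. Hence, for every set $C$,
$$y^\top A_Cu_C\ge\sum_{i\in C}|a_i^\top y|-(\mu+e). \tag{4}$$
The field $X(w)=\sum_jA_{C_j}u^j_{C_j}(w)\in V_I$ therefore satisfies $y^\top X(w)\ge0$ at every such $w$.

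Suppose $X$ has no zero on $V_I\cap\theta Z$. By Brouwer's theorem, $w\mapsto-\theta X(w)/\|X(w)\|_Z$ has a fixed point there. That point has norm $\theta$ and satisfies $y^\top X(w)=-\|X(w)\|_Z<0$, a contradiction. At a zero of $X$, independence of $I$ gives the claim. ∎

The local obstruction of [3, Prop. 8] assumes a sign pattern. Here saturation supplies the boundary condition, so changing the reversal pattern does not help.

**Proposition 4 (Loss of Authority).** *The following hold at every rate $\rho>0$.*

*(i) An exact causal allocator never reaches $L=-\infty$.*

*(ii) If $C$ is an independent cut and $\mu+e\le1/R_C$, every continuous allocator whose error $\|Au-w\|_Z$ is always at most $e$ reaches $L=-\infty$ on some command.*

*(iii) If $C$ is an independent cut with $|C|\le2$ and $\mu\le1/R_C$, there is a segment in $\theta Z$ such that every admissible trajectory whose wrench traverses it reaches $L=-\infty$.*

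*Proof.* The columns outside a cut $C$ span a hyperplane $H_C$.

(i) This is the local obstruction of [3, Thm. 1(a)]. Suppose a cut $C$ is stopped at time $t_0$, so that $w(t_0)\in H_C$. Replace the command after $t_0$ by a ramp toward a point of $\theta Z\setminus H_C$. By causality, $v(t_0)$ is unchanged. The command leaves $H_C$ linearly in time. Since $|\dot v_i|\le2/T_i$, the produced wrench stays within $O((t-t_0)^2)$ of $H_C$. This contradicts exactness.

(ii) For $p\in\theta Z$, apply the command
$$w_p(t)=\min(\rho t,1)\,p. \tag{5}$$
The thrust at time $1/\rho$ is continuous in $p$, so Lemma 3 applies with $k=1$.

(iii) If $C=\{i\}$, then $Au=0$ forces $u_i=0$, and any segment through the origin works. If $|C|=2$, then $H_C\cap V_C$ is a line. Take the segment $[-w_0,w_0]$ on it, with $\|w_0\|_Z=\theta$. Along this segment $A_Cu_C$ lies in both $V_C$ and $H_C$, so $A_Cu_C=\beta(t)w_0$ with $\beta$ continuous. By (3) and (4), $\beta\ge0$ at $w_0$ and $\beta\le0$ at $-w_0$. Thus $\beta$ vanishes at some time, and then $u_C=0$. ∎

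Part (ii) also covers continuous filters with a wrench slack. To hold any floor they must commit an error above $1/R_C-\mu$, however slow the commands are.

**Lemma 5 (Envelope Limits).** *We have $L^{\rm op}(\theta)\le2m\ln\mu+K$. Every exact allocator has rate $\rho\le2\mu/\min_iT_i$.*

*Proof.* Choose $y$ with $\|A^\top y\|_1=1$ and all $a_i^\top y\ne0$. Put $\sigma_i=\operatorname{sgn}(a_i^\top y)$ and
$$h=1-y^\top Au=\sum_i|a_i^\top y|(1-\sigma_iu_i).$$
At the wrench $\theta A\sigma$ we have $h=\mu$. Hence $1-|u_i|\le K\mu$ for all $i$, so $D\preceq K\mu^2\,\mathrm{Id}$, which gives the first claim.

By (1), $\sigma_i\dot u_i\le2(1-\sigma_iu_i)/T_i$, so $\dot h\ge-2h/\min_iT_i$. The command $\min(\rho t,\theta)A\sigma$ requires $\dot h=-\rho$ until $h=\mu$, which gives the second. ∎

### B. Memoryless allocation

We first choose thrusts so that only an independent set of rotors can be slow. We then correct them so that the motors can follow.

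Fix $b\in\mathbb R^n$ such that $b^\top z\neq0$ for every nonzero $z\in\ker A$ of minimal support. There are finitely many such $z$ up to scale, so almost every $b$ works. Then
$$\{i:a_i^\top y=b_i\}\ \text{ is independent for every }y. \tag{6}$$
Indeed, a dependent set would support such a $z$, giving $b^\top z=y^\top Az=0$. The next lemma is the classical tiling of a zonotope by parallelotopes; see [11].

**Lemma 6 (Tiling).** *For $w\in\theta Z$, the linear program $\min\{b^\top x:Ax=w,\ \|x\|_\infty\le\theta\}$ has a unique solution $x_\theta(w)$. The set $I(w)=\{i:|x_{\theta,i}(w)|<\theta\}$ is independent. The map $x_\theta$ is Lipschitz from $\|\cdot\|_Z$ to $\|\cdot\|_\infty$, with a constant $\Lambda$ independent of $\theta$.*

*Proof.* By scaling, take $\theta=1$. Let $F_y$ be the face of the cube on which $(b-A^\top y)^\top x$ is minimal. Every $x\in F_y$ is optimal for $w=Ax$. By linear programming duality, all optimizers for a given $w$ lie in one $F_y$. By (6), the free coordinates of $F_y$ form an independent set, so $A$ is injective on $F_y$. Thus the optimizer is unique and is affine on each of the finitely many polytopes $AF_y$. These cover the convex set $Z$, so the optimizer is Lipschitz. ∎

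Define the *spin margin* and the corresponding safe thrusts by
$$g(u)=\min_{C\text{ a cut}}\ \max_{i\in C}|u_i|,\qquad \mathcal U_\delta=\{u:\|u\|_\infty\le1-\delta,\ g(u)\ge\delta\}.$$
The function $g$ is $1$-Lipschitz in $\|\cdot\|_\infty$. We have $g(u)\ge\delta$ exactly when the rotors with $|u_i|\ge\delta$ contain a basis, so $g$ is computed by sorting and Gaussian elimination.

The next lemma globalizes the deformation of [3, Props. 6–7] and adds the torque limits.

**Lemma 7 (Realization).** *There is $c_0\in(0,1)$, depending only on the vehicle, with the following property. For $0<\delta\le1/2$ and $0<\epsilon\le c_0\delta$ there is a Lipschitz map $\Gamma:\mathcal U_\delta\to\mathcal E$ such that $\tilde u=\phi(\Gamma(u))$ satisfies*
$$A\tilde u=Au,\qquad\|\tilde u-u\|_\infty\le K\epsilon,\qquad D(\tilde u)\succeq c\,\delta^2\,\mathrm{Id}.$$
*If $u(t)\in\mathcal U_\delta$ is Lipschitz with $\|\dot u\|_\infty\le c_0\epsilon$, then $v=\Gamma(u)$ satisfies $T_i|\dot v_i|\le\frac12(1-v_i^2)$ and is admissible.*

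*Proof.* Let $\beta(s)=s\min(1,|s|/\epsilon)$, applied componentwise. It is $2$-Lipschitz, and $|\beta(s)-s|\le\epsilon$. Let $\omega(s)$ equal $0$ for $|s|\le\delta/2$, equal $1$ for $|s|\ge\delta$, and be affine in $|s|$ in between. With $\Omega=\operatorname{diag}(\omega(u_i))$, set
$$\tilde u=\beta(u)+\Omega A^\top(A\Omega A^\top)^{-1}A\,(u-\beta(u)),\qquad\Gamma(u)=\phi^{-1}(\tilde u). \tag{7}$$

On $\mathcal U_\delta$, we have $A\Omega A^\top\succeq A_BA_B^\top$ for some basis $B$. The matrix multiplying $u-\beta(u)$ in (7) is therefore bounded by $K$ and is $K/\delta$-Lipschitz. It follows that $A\tilde u=Au$ and $\|\tilde u-u\|_\infty\le K\epsilon$. Also, $u\mapsto\tilde u$ has Lipschitz constant at most $K(1+\epsilon/\delta)\le2K$.

Take $c_0$ so small that $\|\tilde u-u\|_\infty\le\delta/4$. Then $\Gamma(u)\in\mathcal E$, and the rotors of some basis have $3\delta/4\le|\tilde u_i|\le1-3\delta/4$. For them $q(\tilde u_i)\ge c\delta^2$, which bounds $D$.

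For each $i$, two relatively open regions cover $\mathcal U_\delta$.

- Where $|u_i|<\delta/2$, the correction in (7) has zero $i$th entry. Thus $v_i=u_i/\sqrt{\max(|u_i|,\epsilon)}$, so $|\dot v_i|\le|\dot u_i|/\sqrt\epsilon$ and $1-v_i^2\ge3/4$.
- Where $|u_i|>3\delta/8$, we have $\delta/8\le|\tilde u_i|\le1-3\delta/4$. Thus
$$\frac{|\dot v_i|}{1-v_i^2}=\frac{|\dot{\tilde u}_i|}{2|\tilde u_i|^{1/2}(1-|\tilde u_i|)}\le\frac{K\|\dot u\|_\infty}{\delta}.$$

In both regions $\Gamma_i$ is Lipschitz, so $\Gamma$ is Lipschitz on the compact set $\mathcal U_\delta$. In both, $|\dot v_i|/(1-v_i^2)\le K\|\dot u\|_\infty/\epsilon\le Kc_0$. Decreasing $c_0$ gives the rate bound, and then $\tau_i=\phi(v_i)+T_i\dot v_i$ satisfies $|\tau_i|\le1$. ∎

For fixed $\delta$, compactness gives $L(\tilde u)\to L(u)$ uniformly on $\mathcal U_\delta$ as $\epsilon\to0$. The correction therefore costs arbitrarily little readiness when commands are slow enough.

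**Theorem 8 (Memoryless Allocator).** *Let $d=\infty$. The law $v=\Gamma(x_\theta(w))$, with $\delta=\mu/2$ and $\epsilon=c_0\delta$, is an exact allocator of rate $c\mu$ with $L\ge2m\ln\mu-K$. With smaller $\epsilon$ and a smaller positive rate, it holds any prescribed floor below*
$$L^{\max}+m\ln q(\theta)-\max_{B\text{ a basis}}\Delta_B. \tag{8}$$

*Proof.* The independent set $I(w)$ contains no cut, so $g(x_\theta(w))=\theta\ge\mu/2$ and $x_\theta(w)\in\mathcal U_\delta$. Lemma 7 applies with $\rho=c_0\epsilon/\Lambda$. Extending $I(w)$ to a basis $B$ gives $D(x_\theta(w))\succeq q(\theta)\sum_{i\notin B}S_i$. Letting $\epsilon\to0$ yields the last claim. ∎

The same condition gives one smooth law on the entire open envelope.

**Corollary 9 (Global Smooth Law).** *The map $v\mapsto A\phi(v)$ has a $C^1$ right inverse $\operatorname{int}Z\to\mathcal E$ if and only if $d=\infty$. In that case, with $\Phi(t)=|t|-\tanh|t|$, one is*
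$$v_i=\tanh(a_i^\top y-b_i),\qquad y=\arg\min_{y'}\Big\{\sum_j\Phi(a_j^\top y'-b_j)-w^\top y'\Big\}.$$

*Proof.* The Jacobian $2A\operatorname{diag}|v|$ has full rank along any $C^1$ right inverse. If $d<\infty$, Lemma 3 with $\theta$ near $1$ excludes this.

Let $d=\infty$. The objective is coercive for $\|w\|_Z<1$, because $\Phi(t)\ge|t|-1$. Since $\Phi'=\phi\circ\tanh$, its gradient is $A\phi(v)-w$ and its Hessian is $2\sum_i|v_i|(1-v_i^2)a_ia_i^\top$. By (6) the stopped rotors are independent, so they contain no cut and the Hessian is positive definite. The minimizer is unique, and it is $C^1$ in $w$ by the implicit function theorem. ∎

### C. Hysteretic allocation

Now let $3\le d<\infty$, so that $\nu\ge1$. We add an internal thrust from a plane in $\ker A$. In that plane, the states with two stopped rotors are isolated points, and the allocator can move around them.

An independent set $J$ with $|J|\le2$ contains no cut, so $\ker A$ projects onto $\mathbb R^J$. A generic $N\in\mathbb R^{n\times2}$ with $AN=0$ therefore has $N_{i1}\ne0$ for every $i$, and an invertible block $N_J$ for every independent pair $J$. Scale it so that $\|N\zeta\|_\infty\le\|\zeta\|_2/4$. For $\zeta$ in the closed unit disc, put
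$$U(w,\zeta)=x_\theta(w)+\mu N\zeta.$$
Then $AU=w$ and $\|U\|_\infty\le1-3\mu/4$. Since $\theta\ge\mu/2$, also
$$|U_i(w,\zeta)|\ge\mu/4\qquad\text{for }i\notin I(w). \tag{9}$$

The *rest points* are $\zeta_j=(j/\nu,0)$ for $j=0,\dots,\nu$. Put
$$g_j(w)=g(U(w,\zeta_j)),\qquad\alpha=\min_i|N_{i1}|/(6\nu)\le1/(24\nu).$$
Between each two rest points, fix $\binom m2+1$ polygonal *routes* in the disc, of length at most $4$, that meet only at their endpoints. Two-segment paths with distinct apexes on the perpendicular bisector will do.

**Algorithm 1: Hysteretic reversal allocator** (parameters $\gamma,T_*>0$)

1. Start at a rest point $\zeta_j$ that maximizes $g_j(w(0))$.
2. Stay there while $g_j(w(t))>2\alpha\mu$.
3. When equality occurs, at time $t_0$, choose $k$ maximizing $g_k(w(t_0))$. Choose a route from $\zeta_j$ to $\zeta_k$ on which $g(U(w(t_0),\cdot))\ge2\gamma\mu$.
4. Traverse the route at constant speed in time $T_*$. Set $j=k$ and return to step 2.

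Ties are broken by a fixed order. The output is always $v=\Gamma(U(w(t),\zeta(t)))$, with $\delta=\gamma\mu$ and $\epsilon=c_0\delta$.

**Theorem 10 (Hysteretic Allocator).** *Let $3\le d<\infty$. There are $\gamma$ and $T_*$, depending only on the vehicle, for which Algorithm 1 is a well-defined exact causal allocator of rate $c\mu$ with $L\ge2m\ln\mu-K$. Its transfers start at least $T_*$ apart.*

*Proof.* *A good rest point exists.* Fix $w$, and let $I_j=\{i:|U_i(w,\zeta_j)|<3\alpha\mu\}$. These sets lie in $I(w)$ by (9). They are disjoint, because each $U_i$ changes by at least $6\alpha\mu$ between distinct rest points. By the definition of $\nu$, one of these $\nu+1$ sets contains no cut. Hence
$$\max_jg_j(w)\ge3\alpha\mu. \tag{10}$$

*A safe route exists.* Trim each route by deleting its points at distance less than $\alpha$ from either endpoint. Trimmed routes with the same endpoints are disjoint compact sets, so they are at least $2r$ apart for a fixed $r>0$. Choose $\kappa>0$ with $\|N_J\zeta\|_\infty\ge\kappa\|\zeta\|_2$ for all independent pairs $J$. Set $\gamma=\frac12\min(\kappa r,\alpha)$.

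Suppose $g_j(w),g_k(w)\ge2\alpha\mu$. For each pair $J\subseteq I(w)$, the affine equation $U_J(w,\zeta)=0$ has a unique solution $p_J\in\mathbb R^2$. There are at most $\binom m2$ such points, and each is at distance less than $r$ from at most one trimmed route between $\zeta_j$ and $\zeta_k$. Some trimmed route therefore keeps distance at least $r$ from all of them.

On that trimmed route, $\|U_J\|_\infty\ge\kappa r\mu$ for every pair $J\subseteq I(w)$. Together with (9), this shows that at most one rotor has $|U_i|<2\gamma\mu$. Every cut has at least two rotors, so $g\ge2\gamma\mu$. On the deleted ends, the Lipschitz bound gives $g\ge2\alpha\mu-\alpha\mu/4\ge2\gamma\mu$. Thus step 3 can always be executed.

*The route stays safe while the command moves.* Set
$$T_*=\frac{2}{c_0^2\gamma},\qquad\rho=\frac{\gamma\mu}{\Lambda T_*}.$$
During a transfer, $x_\theta(w(t))$ moves by at most $\gamma\mu$, so $g\ge\gamma\mu$ throughout. By (10), the transfer ends with $g_k\ge(3\alpha-\gamma)\mu>2\alpha\mu$, and step 2 resumes. Each transfer lasts $T_*$, so the algorithm is defined for all time.

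At all times $U\in\mathcal U_{\gamma\mu}$ and
$$\|\dot U\|_\infty\le\Lambda\rho+\mu/T_*\le2\mu/T_*=c_0\epsilon.$$
Lemma 7 gives exactness, admissibility, and the floor. ∎

**Remark 11 (Torque feedback).** Let $v^r$ be the trajectory of Theorem 8 or 10. The torque
$$\tau_i=\phi(v_i^r)+T_i\dot v_i^r+\tfrac14\big(1-(v_i^r)^2\big)(v_i^r-v_i)$$
satisfies $|\tau_i|\le1$ for every $v\in\mathcal E$. Since $\phi$ is increasing and $1-(v_i^r)^2\ge3\delta/4$, the error $v-v^r$ decays exponentially from any initial state. The floor is not claimed during this transient.

### D. Memory and the price of continuity

A *branch* is a continuous map $s$ from a closed subset of $\theta Z$ to $\mathcal E$, with $A\phi(s(w))=w$ and finite readiness. An allocator *has $k$ modes* if there are $k$ branches such that, whenever the command is eventually constant, the state converges to the value of one of them at that wrench.

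**Theorem 12 (Exact Number of Modes).** *Let $d\ge3$. The allocators of Theorems 8 and 10 have $\nu+1$ modes. For $\theta\ge\theta_0$, no allocator has fewer. In general position this number is*
$$1+\Big\lfloor\frac{m}{n-m+1}\Big\rfloor .$$

*Proof.* If $d=\infty$, then $\nu=0$ and the memoryless law has one mode. Otherwise, the branches of Algorithm 1 are $\Gamma(U(\cdot,\zeta_j))$ on $\{g_j\ge2\alpha\mu\}$. Once the command is constant, the algorithm completes at most one transfer and rests on a branch.

Suppose an allocator has $k\le\nu$ modes $s_1,\dots,s_k$. Constant commands show that their domains cover $\theta Z$. Choose disjoint cuts $C_1,\dots,C_k$ with independent union $I$. Since $k\le m$ and $\theta\ge\theta_0$, some $e>0$ satisfies $k(\mu+e)\le1/R_I$.

By Tietze's theorem, extend $\phi\circ s_j$ to a continuous map $\hat u^j:\theta Z\to[-1,1]^n$. Put
$$t_j=\min\big(1,\|A\hat u^j(w)-w\|_Z/e\big),\qquad u^j=(1-t_j)\hat u^j+t_jx_\theta.$$
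The map $u^j$ still extends $\phi\circ s_j$ and has wrench error at most $e$. Lemma 3 gives a wrench at which every $u^j$ stops its cut $C_j$. No branch can be defined at that wrench, a contradiction.

In general position, the cuts are all sets of size $n-m+1$ and the independent sets are all sets of size at most $m$. This gives the formula. ∎

Switching remains valuable when a continuous allocator exists. As in [1], call a design *symmetric* if the $T_i$ are equal and the projector $P=A^\top(AA^\top)^{-1}A$ has constant diagonal $\lambda=m/n$. Every single rotor then has dropout gap $\Delta=-\ln(1-m/n)$ [1, Thm. 1].

Take the mission $Z/3$, the convex hull of the sweet-spot wrenches, and let $G^{\rm op}=L^{\max}-L^{\rm op}(1/3)$. Let $G^{\rm caus}$ be the infimum of $L^{\max}-\bar\ell$ over floors held by an exact causal allocator of some positive rate. Define $G^{\rm cont}$ in the same way for exact continuous allocators.

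**Theorem 13 (Price of Continuity).** *For a symmetric design with $n\ge4m^2$, on the mission $Z/3$,*
$$\begin{aligned}0&\le G^{\rm op}\le-\ln(1-m^4/n^2),\\ \Delta&\le G^{\rm caus}\le-\ln(1-m/n-m^4/n^2),\\ m\Delta&\le G^{\rm cont}\le-\ln(1-m^2/n).\end{aligned}$$
*Hence $G^{\rm op}=o(\Delta)$, $G^{\rm caus}\sim\Delta$, and $G^{\rm cont}\sim m\Delta$ as $n/m^3\to\infty$.*

*Proof.* Put $E(u)=\sum_i(1-q(u_i))$ and $\hat a_i=(AA^\top)^{-1/2}a_i$. Then $L-L^{\max}=\ln\det(\mathrm{Id}-Y)$, where $Y=\sum_i(1-q(u_i))\hat a_i\hat a_i^\top$ has eigenvalues in $[0,1]$ and trace $\lambda E$. Therefore
$$\ln(1-\lambda E)\le L-L^{\max}\le m\ln(1-E/n), \tag{11}$$
where the left inequality requires $\lambda E<1$ and the right one is the arithmetic–geometric mean inequality. The identity $1-q(s)=\frac{27}{4}(|s|-\frac13)^2(\frac43-|s|)$ gives
$$\tfrac94(|s|-\tfrac13)^2\le1-q(s)\le9(|s|-\tfrac13)^2. \tag{12}$$
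The rows and columns of $P$ have Euclidean norm $\sqrt\lambda$, and its entries are at most $\lambda$ in modulus.

*Upper bounds.* By (11), $\Delta_B\le-\ln(1-m^2/n)$ for every basis $B$. Thus $d=\infty$, and (8) bounds $G^{\rm cont}$.

Write $x=x_{1/3}(w)$, and let $p(w)$ be a nearest vertex of $[-\frac13,\frac13]^n$. Lemma 6 gives $\|x-p\|_1\le m/3$. The thrust
$$u=p+P(x-p) \tag{13}$$
produces $w$. It satisfies $\|u-p\|_\infty\le\lambda m/3\le1/12$ and $\|u-p\|_2\le\sqrt\lambda\,m/3$. By (12), $E\le\lambda m^2$, and (11) bounds $G^{\rm op}$.

For a causal allocator, sample the command with period $T_*$. During each period, move $p(t)$ from the vertex of the previous sample to that of the latest sample, one coordinate at a time, and use (13). In the first period keep $p=p(w(0))$. Each $p_i(t)$ lies between two values that are within $\frac13-|x_i(t)|+4\Lambda\rho T_*$ of $x_i(t)$. Hence
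$$\|x(t)-p(t)\|_1\le m/3+4n\Lambda\rho T_*.$$
The one moving coordinate contributes at most $1$ to $E$. For small $\rho T_*$, it follows that $u\in\mathcal U_{1/6}$ and $E\le1+\lambda m^2+O(\rho T_*)$. Apply Lemma 7, choosing first $\epsilon$ small, then $T_*$ large, then $\rho$ small. By (11), this bounds $G^{\rm caus}$.

*Lower bounds.* Suppose an exact allocator holds a floor above $L^{\max}-m\Delta$. By (11), $E\le m'$ always, for some $m'<m$. If $|\xi_i|\le\big||u_i|-\frac13\big|$ for all $i$, then (12) and $AP=A$ give
$$\|A\xi\|_Z\le\|P\xi\|_\infty\le\sqrt\lambda\,\|\xi\|_2\le r:=\tfrac23\sqrt{\lambda m'}<\tfrac13. \tag{14}$$

If the floor exceeds $L^{\max}-\Delta$, no rotor ever stops. Along a ramp from $-w$ to $w$ with $\|w\|_Z=1/3$, the sign vector $\sigma$ is then constant. By (14), both $w$ and $-w$ are within $r<1/3$ of $A\sigma/3$, which is impossible. Thus $G^{\rm caus}\ge\Delta$.

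Suppose instead that the allocator is continuous. We use the classical argument that a ball cannot be pushed into a lower-dimensional set by a small continuous displacement. The ramps (5) give a continuous map $u(w)$ on $Z/3$ with $Au(w)=w$ and $E\le m'$. Choose $\eta\in(0,1/3)$ with $m(1-q(\eta))>m'$. At each wrench, at most $m-1$ rotors have $|u_i|<\eta$.

Let $\chi_i(w)$ be $u_i(w)/(3\eta)$ clipped to $[-\frac13,\frac13]$. Then $\chi(w)$ lies in a face of $[-\frac13,\frac13]^n$ of dimension at most $m-1$, so the image of $A\chi$ has zero volume. Moreover $|\chi_i-u_i|\le\big||u_i|-\frac13\big|$, so (14) gives $\|A\chi(w)-w\|_Z\le r$.

For $\|z\|_Z\le\frac13-r$, the continuous map $w\mapsto z+w-A\chi(w)$ sends $Z/3$ into itself. At its Brouwer fixed point, $A\chi(w)=z$. The image of $A\chi$ thus contains a ball, a contradiction. Hence $G^{\rm cont}\ge m\Delta$. ∎

In this regime the dropout level $L^{\max}-\Delta$ of [1] is a sharp threshold. No floor above it can be held with exact tracking on $Z/3$, and lowering it by $o(\Delta)$ is enough for a switching allocator.

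## IV. Airframe Study

We apply the classification analytically to standard layouts with identical rotors. For a coplanar vehicle, $m=4$ and, after a linear change of wrench coordinates, $a_i=(1,p_i,s_i)$. Here $p_i\in\mathbb R^2$ is the rotor position and $s_i=\pm1$ is its handedness.

Assume that no three like-handed rotors are collinear. A hyperplane then contains either exactly one handedness class, or at most two rotors of each. A set with two rotors of each handedness is dependent exactly when the two like-handed chords are parallel.

| Airframe | $m$ | $d$ | Exact causal allocation near the full envelope | Modes |
|---|---|---|---|---|
| Regular alternating hexarotor | 4 | 2 | impossible | – |
| Coplanar hexarotor, general position | 4 | 3 | needs switching | 2 |
| Regular alternating octorotor | 4 | 4 | needs switching | 2 |
| Coaxial octorotor on a square | 4 | ∞ | memoryless | 1 |
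| General position, $n=7$ | 6 | 2 | impossible | – |
| General position, $n=8$ | 6 | 3 | needs switching | 3 |
| General position, $9\le n\le11$ | 6 | $n-5$ | needs switching | 2 |
| General position, $n\ge12$ | 6 | ∞ | memoryless | 1 |

*1) Regular hexarotor.* The kernel consists of the vectors $(z_1,z_2,z_3,z_1,z_2,z_3)$ with $z_1+z_2+z_3=0$. No single rotor is a cut, and each opposite pair is an independent cut. For $C=\{1,4\}$, the equation $A_C\xi=Au$ gives $\xi_i=u_i+u_2+u_3$ for $i\in C$, so $R_C=3$. Proposition 4 therefore applies from $\theta=2/3$ on. A generic displacement of the rotors raises $d$ to $3$.

*2) Regular octorotor.* A hyperplane contains at most four rotors, so every cut has at least four. The chords $\{0^\circ,90^\circ\}$ and $\{135^\circ,315^\circ\}$ are parallel, while the chords of the other four rotors are perpendicular. Those four form an independent cut, so $d=4$ and $\nu=1$.

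*3) Coaxial octorotor.* The columns are the eight vectors $(1,\pm1,\pm1,\pm1)$. A cut with more than four rotors is dependent. A cut with four is the complement of a handedness class or of two parallel chords of the square. It is then of the same type, hence dependent, and so $d=\infty$. Since $AA^\top=8\,\mathrm{Id}$ and every $4\times4$ minor is a multiple of $8$, we have $\Delta_B\le\ln64$. By (8), every floor below $L^{\max}+4\ln q(\theta)-\ln64$ can be held on $\theta Z$ at some positive rate.

## V. Conclusion

Certified readiness is compatible with exact tracking of slow commands arbitrarily near the full envelope precisely when no independent cut has fewer than three rotors. It is compatible with continuous allocation precisely when no cut is independent. Between these conditions, hysteresis with $\nu+1$ modes suffices, and fewer modes do not.

*Scope and limitations.* All results concern the quasi-static model (1) with a constant allocation matrix, without delay or rotor interference. We report no simulations or flight tests. The constants $c$ and $K$ are not optimized, and the guaranteed rates may be small on nearly degenerate airframes. The threshold $\theta_0$ suffices for the obstructions but is not claimed to be the smallest. The impossibility of causal tracking uses commands whose derivative can jump, whereas the loss of the floor already occurs on straight ramps. Theorem 13 needs far more rotors than common vehicles carry, and the exact best floors for small $n$ remain open.
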